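\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q_{\mathrm{rb}}}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bu}{\mathbf u}
\newcommand{\hu}{\widehat{\mathbf u}}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bom}{\boldsymbol\omega}
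\newcommand{\lrb}{\lambda_{\mathrm{rb}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title[Taylor-RBM in the thermodynamic limit]{The Taylor-Reduced Basis Method
in the Thermodynamic Limit: Sharp Thresholds and Hele-Shaw Droplets in
Analytic Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which order $n$ the Taylor-reduced basis method needs in order to
reach a fixed parameter when the number $L$ of sites of a quantum system tends
to infinity. We assume a simple ground state in an analytic phase: the gap is
not exponentially small, and the fidelity per site is analytic uniformly in
$L$, is nondegenerate and separates parameters. We verify this for
translation-invariant, weakly interacting spin lattices in every dimension
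under a first-order nondegeneracy condition, and for the whole paramagnetic
phase of the transverse-field Ising chain. In such a phase the required order
is linear in $L$. For $n/L\to\tau$, an obstacle problem for the fidelity
defines a droplet of complex parameters, which for one parameter grows by
Hele-Shaw flow. As long as the droplet stays compactly inside the domain of
analyticity, we prove a dichotomy. Inside it, the error decays exponentially in
$L$, at a rate that we identify exactly. Outside its closure, the ground state
is exponentially close to orthogonal to the reduced space. For one parameter we
extend this law to extrapolation from snapshots, and for affine families we
compute the limiting Ritz energy per site of the Taylor method on both sides of
the threshold.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\C^d$ be a bounded pseudoconvex domain, for instance a ball
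or any bounded planar domain, such that $\cP\coloneqq\Omega\cap\R^d$ is not
empty. For $L$ in an infinite subset of $\mathbb N$ and $\mu\in\cP$, let
$\bA_L(\mu)\in\C^{N_L\times N_L}$ be Hermitian. We think of $\bA_L(\mu)$ as the
Hamiltonian of a system with $L$ sites, so that $N_L$ is exponential in $L$. Its
smallest eigenvalue is denoted by $\lambda_L(\mu)$, the associated
eigenprojector by $\bP_L(\mu)$, and the distance to the next eigenvalue by
$\gamma_L(\mu)$. The following hypothesis is in force in
Sections~\ref{sec:intro}--\ref{sec:main}.

\begin{assumption}[Analytic phase]\label{ass}\leavevmode
\begin{enumerate}
\item[(A1)] For every $\mu\in\cP$, the eigenvalue $\lambda_L(\mu)$ is simple and
$\|\bA_L(\mu)\|+\gamma_L(\mu)^{-1}\le e^{o(L)}$. There is a holomorphic map
$\bu_L:\Omega\to\C^{N_L}\setminus\{0\}$ such that $\bu_L(\mu)$ spans the range
of $\bP_L(\mu)$ for $\mu\in\cP$. We write $\hu_L\coloneqq\bu_L/\|\bu_L\|$.
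\item[(A2)] On an $L$-independent neighborhood of the diagonal of
$\Omega\times\Omega$, we have
\[
\bu_L(w)^*\bu_L(z)=e^{Lf_L(z,w)},
\]
where $f_L$ is holomorphic in $(z,\bar w)$, is real for $z=w$, and converges
locally uniformly to a function $f$. With $\ph(z)\coloneqq f(z,z)$, the Levi form
$g_z(\xi)\coloneqq\sum_{j,k}\partial_j\bar\partial_k\ph(z)\,\xi_j\bar\xi_k$ is
positive definite for every $z\in\Omega$.
\item[(A3)] On every compact set of pairs $z\ne w$ in $\Omega$, we have
$|\hu_L(w)^*\hu_L(z)|\le e^{-cL}$ for some $c>0$ and all large $L$.
\end{enumerate}
\end{assumption}

Condition (A2) expresses the absence of a phase transition, in the sense of Lee
and Yang, for the fidelity per site \cite{ZP06,ZB08}. On real vectors, $g_\mu$
is the fidelity susceptibility per site. Condition (A3) is the orthogonality
catastrophe. Examples are given in Section~\ref{sec:models}.

Fix a finite nonempty set $S\subset\cP$ of reference parameters. The
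\emph{Taylor-reduced basis method} (Taylor-RBM) of order $n$ uses the space
\begin{equation}\label{eq:taylor}
\cV\coloneqq\spn\{\partial^\beta\bu_L(a):\ a\in S,\ |\beta|\le n\}.
\end{equation}
It returns the smallest Ritz value $\lrb(\mu)$ of $\bA_L(\mu)$ in $\cV$ and the
projector $\bQ(\mu)$ onto a corresponding Ritz vector. For $S=\{\mu_0\}$, this
is the method of Stamm and Zeng \cite[Sec.~4]{SZ26}, who prove
$\|\bQ(\mu)-\bP_L(\mu)\|=\mathcal O(|\mu-\mu_0|^{n+1})$ as $\mu\to\mu_0$ for
fixed $L$ and $n$. In many-body applications, however, $\mu$ is prescribed and
$L$ is large. One then wants to know which parameters a given order reaches, how
accurate the method is there, and what it computes elsewhere.

The answers come from an obstacle problem. For $\tau\ge0$, call a
plurisubharmonic function $\psi\le\ph$ on $\Omega$ \emph{$\tau$-admissible} if
$\psi(z)\le\tau\log|z-a|^2+\mathcal O(1)$ near every $a\in S$. Let $\ph_\tau$ be
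the supremum of all such functions. We define the \emph{rate function} and the
\emph{droplet} by
\begin{equation}\label{eq:droplet}
I_\tau\coloneqq\ph-\ph_\tau
\qquad\text{and}\qquad
D_\tau\coloneqq\{z\in\Omega:I_\tau(z)>0\},
\end{equation}
and the \emph{arrival time} at $z$ and the \emph{exit time} from $\Omega$ by
\begin{equation}\label{eq:times}
T(z)\coloneqq\sup\{\tau\ge0:I_\tau(z)=0\}
\qquad\text{and}\qquad
\tau_\Omega\coloneqq\sup\{\tau\ge0:D_\tau\Subset\Omega\}.
\end{equation}
We will see that $\tau_\Omega>0$ and that $0<T<\infty$ outside $S$. Our main
result states that, if $n/L\to\tau<\tau_\Omega$ and $\mu\in\cP\setminus S$, then
\begin{equation}\label{eq:summary}
\|\bQ(\mu)-\bP_L(\mu)\|^2=
\begin{cases}
e^{-LI_\tau(\mu)+o(L)}\ \text{ with } I_\tau(\mu)>0 &\text{if }\tau>T(\mu),\\[2pt]
1-\mathcal O(e^{-cL})&\text{if }\tau<T(\mu).
\end{cases}
\end{equation}
Thus, whenever $T(\mu)<\tau_\Omega$, the method passes from complete failure to
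exponential accuracy at the order $n=T(\mu)L+o(L)$. This covers an
$L$-independent neighborhood of $S$, and $T(\mu)\sim g_a(\mu-a)$ as
$\mu\to a\in S$. It can also cover parameters far beyond the convergence radius
of the perturbation series, cf.~Section~\ref{subsec:spins}.

The proof is based on duality. A unit vector $\bx$ is orthogonal to $\cV$
precisely if the holomorphic function $\bx^*\bu_L$ vanishes to order $n+1$ on
$S$. Then $L^{-1}\log|\bx^*\bu_L|^2$ is asymptotically $\tau$-admissible, which
gives the upper bound on the error. The main work lies in the converse, where
such vectors $\bx$ have to be constructed from the overlaps alone. We show that
the functions $\bx^*\bu_L$ interpolate prescribed jets exactly, and up to a
constant as cheaply as arbitrary holomorphic functions do.

\subsection{Literature review and state-of-the-art}

Reduced spaces spanned by ground states or their derivatives are known in
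physics as \emph{eigenvector continuation} \cite{Frame18}. Their convergence
beyond the radius of perturbation theory was attributed to analytic
continuation in \cite{Frame18} and studied further in \cite{SL21} and
\cite[Sec.~IV]{Duguet24}. Local error estimates are proved in \cite{GS24,SZ26},
and convergence rates for snapshots are derived from logarithmic potential
theory in \cite{HN26}. These estimates concern one fixed operator family. For
numerical studies of spin systems, see \cite{HSWR22,BHWRS23}.

The closest work on the dependence on $L$ is due to Duan, Mo and Luo
\cite{DML26}. For gapped local Hamiltonians, sampling distance $\delta$ and each
fixed order $n$, they bound the energy error per site by
$C_n\delta^2(L\delta^2)^n$. Under an analyticity hypothesis, they obtain
exponential convergence in $n$ when $L\delta^2$ is small, and they observe that
the error saturates otherwise. The present paper treats fixed $\delta$, so that
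$L\delta^2\to\infty$. We are not aware of an earlier threshold or exact error
rate in this regime.

The objects \eqref{eq:droplet} and \eqref{eq:times} are borrowed from complex
geometry. There they describe \emph{partial Bergman kernels}, which reproduce
the holomorphic sections of a high power of a line bundle that vanish to high
order; see Berman \cite{Ber07}, Ross and Witt Nystr\"om \cite{RWN17}, and
\cite{RS17,CM17}. In particular, the first line of \eqref{eq:summary} is modeled
on \cite[Thm.~1.3]{RWN17}, and $T$ corresponds to the exhaustion function of
that paper. For the relation to Hele-Shaw flow, see \cite{HS02,HM04,RWN15}.
That theory uses \emph{all} holomorphic sections, equipped with an integral
norm. The functions $\bx^*\bu_L$ form a small space whose norm $\|\bx\|$ is not
given by an integral over $\Omega$, so the theory does not apply directly.
Theorem~\ref{thm:interp} supplies the link. It combines H\"ormander's estimate
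with a local reproducing formula in the spirit of \cite{BBS08}.

\subsection{Contributions}
Under Assumption~\ref{ass}, we obtain the following results.
\begin{itemize}
\item Theorem~\ref{thm:main} proves \eqref{eq:summary} for any number of
parameters. It shows that the required order is linear in $L$ at every
$\mu\in\cP\setminus S$, and it gives the exact constant when
$T(\mu)<\tau_\Omega$.
\item For affine one-parameter families with an energy density and
$\tau<\tau_\Omega$, Theorem~\ref{thm:energy} computes $\lim\lrb(\mu)/L$ at
every real $\mu$. An order $n=o(L)$ gives the same energy per site as
first-order perturbation theory.
\item For $d=1$, Theorem~\ref{thm:snap} extends the droplet law to snapshots
with an arbitrary limiting distribution. Extrapolation over a fixed distance
needs at least $cL$ snapshots, wherever they are placed in the training set.
\item Proposition~\ref{prop:width} shows that a parameter box needs a reduced
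space of dimension of order $L^{d/2}$ for a fixed projection error, and that
Taylor spaces at many reference points attain this. A single reference point
needs dimension of order $L^d$.
\end{itemize}

\subsection{Organisation of the manuscript}
Section~\ref{sec:ritz} reduces the Ritz error to an extremal problem for
holomorphic functions. Section~\ref{sec:interp} proves the interpolation
theorem, and Section~\ref{sec:droplets} studies the droplets. The main results
follow in Section~\ref{sec:main}. Section~\ref{sec:models} verifies
Assumption~\ref{ass} for three model problems, and Section~\ref{sec:conclusion}
lists open questions.

\subsection{General notations}
We abbreviate plurisubharmonic by psh. We write $U\Subset\Omega$ if
$\overline U$ is a compact subset of $\Omega$, and $\mathrm dV$ for Lebesgue
measure on $\C^d$. The orthogonal projector onto the reduced space is $\bPi$,
and $\bPi^\perp\coloneqq\mathbf I-\bPi$. We set
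\[
\ph_L\coloneqq L^{-1}\log\|\bu_L\|^2
\qquad\text{and}\qquad
k_L(z,w)\coloneqq\hu_L(w)^*\hu_L(z).
\]
The function $\ph_L$ is psh, and $\ph_L\to\ph$ locally uniformly with all
derivatives by (A2). Constants $c,C>0$ never depend on $L$.

We often use the \emph{Schwarz lemma} in the following form, valid for any
Hermitian norm. If $\psi\le M$ is psh on the ball $B(a,r)$ and
$\psi\le\tau\log|z-a|^2+\mathcal O(1)$ near $a$, then
$\psi\le M+\tau\log(|z-a|^2/r^2)$ on $B(a,r)$.

\section{Selected aspects of the Rayleigh--Ritz method for large systems}
\label{sec:ritz}

It is convenient to allow more general spaces than \eqref{eq:taylor}. By
\emph{data} we mean a finite set $Z\subset\Omega$ of nodes with orders
$n_a\in\mathbb N_0$, $a\in Z$. The associated space is
$\cV=\spn\{\partial^\beta\bu_L(a):a\in Z,\ |\beta|\le n_a\}$. A holomorphic
function $F$ \emph{vanishes on the data} if $\partial^\beta F(a)=0$ for all these
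$a$ and $\beta$.

\begin{lemma}[Ritz error and projection error]\label{lem:ritz}
For $\mu\in\cP$ and $\delta\coloneqq\|\bPi^\perp\hu_L(\mu)\|$, it holds that
\[
\delta^2\le\|\bQ(\mu)-\bP_L(\mu)\|^2
\le\frac{\lrb(\mu)-\lambda_L(\mu)}{\gamma_L(\mu)}
\le\frac{4\|\bA_L(\mu)\|}{\gamma_L(\mu)}\,\delta^2 .
\]
\end{lemma}

By (A1), these errors and $\lrb-\lambda_L$ therefore have the same exponential
rate in $L$.

\begin{proof}
We omit $L$ and $\mu$. For a normalized Ritz vector $\bv$, we have
$\|\bQ-\bP\|^2=1-|\bv^*\hu|^2$. This is at least $\delta^2$ since $\bv\in\cV$,
and at most $\bv^*(\bA-\lambda)\bv/\gamma$ by the spectral theorem. If
$\delta^2\le1/2$, the trial vector $\bPi\hu=\hu-\bPi^\perp\hu$ gives
$\lrb-\lambda\le2\|\bA\|\delta^2/(1-\delta^2)$. Otherwise, we use
$\lrb-\lambda\le2\|\bA\|$.
\end{proof}

With $\bx\in\C^{N_L}$ we associate the holomorphic \emph{amplitude}
$F_\bx\coloneqq\bx^*\bu_L$. It satisfies $|F_\bx|^2\le\|\bx\|^2e^{L\ph_L}$, and it
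vanishes on the data if and only if $\bx\perp\cV$. Hence,
\begin{equation}\label{eq:dual}
\|\bPi^\perp\bu_L(z)\|
=\max\{|F_\bx(z)|:\ \|\bx\|\le1,\ F_\bx\text{ vanishes on the data}\}.
\end{equation}

Near the diagonal, we have $f_L(w,z)=\overline{f_L(z,w)}$ and thus
$|k_L|^2=e^{-L\Gamma_L}$, where
\[
\Gamma_L(z,w)\coloneqq f_L(z,z)-f_L(z,w)-f_L(w,z)+f_L(w,w)\ge0
\]
is Calabi's diastasis.

\begin{lemma}[Gaussian decay of overlaps]\label{lem:gauss}
Let $K\subset\Omega$ be compact. There are $\rho,c,C>0$ and $\eta_L\to0$ such
that, for large $L$ and all $z,w\in K$,
\begin{gather}
|\Gamma_L(z,w)-g_z(w-z)|\le(\eta_L+C|z-w|)\,g_z(w-z)\le\tfrac12g_z(w-z)
\quad\text{if }|z-w|\le\rho,\label{eq:diastasis}\\
|k_L(z,w)|\le e^{-cL|z-w|^2}.\label{eq:gauss}
\end{gather}
\end{lemma}

\begin{proof}
For small $\xi=w-z$, we have
\[
\Gamma_L(z,w)=\int_0^1\!\!\int_0^1\sum_{j,k}
(\partial_{z_j}\partial_{\bar w_k}f_L)(z+s\xi,z+t\xi)\,\xi_j\bar\xi_k\dd s\dd t .
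\]
Therefore, \eqref{eq:diastasis} follows from (A2). It implies \eqref{eq:gauss}
for $|z-w|\le\rho$, and (A3) covers the remaining pairs.
\end{proof}

\section{Interpolation by ground-state amplitudes}\label{sec:interp}

We first show that every holomorphic function is locally close to an amplitude.
We then correct the approximation so that it is exact on the data.

\subsection{An approximate reproducing formula}
Let $\mathrm dm_L(w)\coloneqq(L/\pi)^d\det g_w\dd V(w)$. For an open set
$U\Subset\Omega$ and a measurable function $G$ on $U$, we set
\[
\|G\|_U^2\coloneqq\int_U|G|^2e^{-L\ph_L}\dd m_L
\qquad\text{and}\qquad
\bx_U(G)\coloneqq\int_U\overline{G}\,\bu_L\,e^{-L\ph_L}\dd m_L ,
\]
the latter whenever $\|G\|_U<\infty$.

\begin{lemma}[Synthesis and reproduction]\label{lem:repro}
Let $U'\Subset U\Subset\Omega$ be open. There are $C>0$ and $\varepsilon_L\to0$
such that, for large $L$ and $\|G\|_U<\infty$,
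\begin{enumerate}
\item[(i)] $\|\bx_U(G)\|\le C\|G\|_U$;
\item[(ii)] $\|F_{\bx_U(G)}-G\|_{U'}\le\varepsilon_L\|G\|_U$ if $G$ is holomorphic.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\widetilde G\coloneqq|G|e^{-L\ph_L/2}$. Then
$\|\bx_U(G)\|^2\le\iint\widetilde G(z)\widetilde G(w)|k_L(z,w)|\dd m_L\dd m_L$.
By \eqref{eq:gauss}, the integrals $\int_U|k_L(z,w)|\dd m_L(w)$ are bounded
uniformly in $z\in U$ and $L$, so the Schur test proves (i).

For (ii), we start from
\begin{equation}\label{eq:FxG}
F_{\bx_U(G)}(z)=\int_UG(w)\,\bu_L(w)^*\bu_L(z)\,e^{-L\ph_L(w)}\dd m_L(w).
\end{equation}
For $z\in U'$, put $q\coloneqq g_z(w-z)$ and $E_z\coloneqq\{w:q<\rho'\}$. Here,
$\rho'>0$ is independent of $z$ and $L$, and so small that $E_z\Subset U$ and
\eqref{eq:diastasis} holds on $E_z$. By \eqref{eq:gauss}, the part of
\eqref{eq:FxG} over $U\setminus E_z$ has $U'$-norm at most $Ce^{-cL}\|G\|_U$.

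On $E_z$, the integrand of \eqref{eq:FxG} equals $H(w)e^{-L\Gamma_L(z,w)}$, where
\[
H(w)\coloneqq G(w)\,e^{Lf_L(z,z)-Lf_L(w,z)}
\]
is holomorphic in $w$. It satisfies $H(z)=G(z)$ and
$|H(w)|e^{-L\ph_L(z)/2}=\widetilde G(w)e^{L\Gamma_L/2}$. The mean value property
gives
\[
\int_{E_z}H(w)\,e^{-Lq}\,(L/\pi)^d\det g_z\dd V(w)=\kappa_LG(z),
\]
where $\kappa_L\to1$ does not depend on $z$. Subtract this from the part of
\eqref{eq:FxG} over $E_z$ and multiply by $e^{-L\ph_L(z)/2}$. The result is
bounded in modulus by $\int_{E_z}\widetilde G(w)R(z,w)\dd V(w)$, where
\begin{align*}
R(z,w)&\coloneqq L^de^{L\Gamma_L/2}\,
\bigl|e^{-L\Gamma_L}\det g_w-e^{-Lq}\det g_z\bigr|\\
&\le CL^d\bigl(|z-w|+L|\Gamma_L-q|\bigr)e^{-Lq/4}\\
&\le CL^d\bigl(|z-w|+\eta_LL|z-w|^2+L|z-w|^3\bigr)e^{-cL|z-w|^2}.
\end{align*}
The first inequality uses $q/2\le\Gamma_L\le3q/2$. The last expression is a
function of $z-w$ with integral $\mathcal O(\eta_L+L^{-1/2})$, and Young's
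convolution inequality yields (ii).
\end{proof}

\subsection{Exact interpolation under a barrier}
We use two classical theorems. Let $U\subset\C^d$ be open, bounded and
pseudoconvex, and let $\psi$ be psh on $U$. The constant $C$ in both statements
depends only on $U$.
\begin{enumerate}
\item[(H)] For every $\bar\partial$-closed $(0,1)$-form $\alpha$ with
$\int_U|\alpha|^2e^{-\psi}\dd V<\infty$, there is $h$ with
$\bar\partial h=\alpha$ and
$\int_U|h|^2e^{-\psi}\dd V\le C\int_U|\alpha|^2e^{-\psi}\dd V$
\cite[Thm.~4.4.2]{Hor90}.
\item[(OT)] If $\psi(z)>-\infty$, there is a holomorphic $F$ on $U$ with $F(z)=1$
and $\int_U|F|^2e^{-\psi}\dd V\le Ce^{-\psi(z)}$ \cite{OT87}.
\end{enumerate}

\begin{definition}[Barrier]
Let $K\subset\Omega$ be compact. A \emph{barrier in $K$} for given data is a
function $W:\Omega\to[0,\infty]$ such that $W=0$ outside $K$, the function
$L\ph_L-W$ is psh on $\Omega$, and $W(z)\ge(n_a+d)\log|z-a|^{-2}-\mathcal O(1)$
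near every node $a$.
\end{definition}

The nodes then lie in $K$. By the last condition, a function $h$ that is
holomorphic near the nodes vanishes on the data whenever $|h|^2e^W$ is integrable
there.

\begin{theorem}[Interpolation by amplitudes]\label{thm:interp}
Let $K\subset U\Subset\Omega$ with $K$ compact and $U$ open. There are $C$ and
$L_0$ with the following property. If $L\ge L_0$ and the data have a barrier in
$K$, then for every holomorphic $F$ on $U$ with $\|F\|_U<\infty$ there is
$\bx\in\C^{N_L}$ such that
\[
F_\bx-F\text{ vanishes on the data}
\qquad\text{and}\qquad
\|\bx\|\le C\|F\|_U .
\]
\end{theorem}

The constants depend neither on the barrier nor on the number, the positions or
the orders of the nodes.

\begin{proof}
Choose a pseudoconvex open set $U_0$ with $U\Subset U_0\Subset\Omega$, and
$\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $K$. Apply (H) on
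$U_0$ with $\psi=L\ph_L-W$ and $\alpha=F\bar\partial\chi$. Since $W=0$ on the
support of $\alpha$ and $\det g$ is bounded above and below on $U_0$, we obtain
$h$ with $\bar\partial h=\alpha$ and
\[
\int_{U_0}|h|^2e^{-L\ph_L+W}\dd m_L\le C\|F\|_U^2 .
\]
The function $F^\sharp\coloneqq\chi F-h$ is holomorphic on $U_0$, and $W\ge0$
implies $\|F^\sharp\|_{U_0}\le C_1\|F\|_U$. Near the nodes, $F-F^\sharp=h$ is
holomorphic and $|h|^2e^W$ is integrable. Hence, $F-F^\sharp$ vanishes on the data.

We now iterate this construction. Starting from $F_0\coloneqq F$, define
\[
\bx_j\coloneqq\bx_{U_0}(F_j^\sharp)
\qquad\text{and}\qquad
F_{j+1}\coloneqq(F_j^\sharp-F_{\bx_j})|_U .
\]
Lemma~\ref{lem:repro} gives $\|\bx_j\|\le C\|F_j\|_U$ and
$\|F_{j+1}\|_U\le C_1\varepsilon_L\|F_j\|_U\le\frac12\|F_j\|_U$ for $L\ge L_0$.
Thus, $\bx\coloneqq\sum_j\bx_j$ converges and obeys the asserted bound. Each
function $F_j-F_{\bx_j}-F_{j+1}=F_j-F_j^\sharp$ vanishes on the data, and so does
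the telescoping sum $F-F_{\bx_0+\dots+\bx_j}-F_{j+1}$. For fixed $L$, the
holomorphic functions $F_j$ tend to zero in $L^2(U)$, hence locally uniformly
with all derivatives. Letting $j\to\infty$ finishes the proof.
\end{proof}

\begin{corollary}[Localization and lower error bound]\label{cor:barrier}
Let $K\subset\Omega$ be compact. Suppose that, for all large $L$, we are given
data with a barrier $W_L$ in $K$. Then the following assertions hold for large
$L$, with constants that do not depend on the data.
\begin{enumerate}
\item[(i)] The vectors $\partial^\beta\bu_L(a)$ that span $\cV$ are linearly
independent.
\item[(ii)] If $U$ is open and $K\subset U\Subset\Omega$, then
$\|\bPi\by\|\le C\|F_\by\|_U$ for all $\by\in\C^{N_L}$. Every $\bv\in\cV$ has the
form $\bv=\bx_U(G)$ with $\|G\|_U\le C\|\bv\|$.
\item[(iii)] If $z\in\Omega\setminus K$, then $\|\bPi\hu_L(z)\|\le e^{-cL}$.
\item[(iv)] Let $z\in\Omega$, and suppose that $L\ph_L-W_L-c_1L|\cdot|^2$ is psh on
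a fixed ball around $z$ for a fixed $c_1>0$. Then
$\|\bPi^\perp\hu_L(z)\|^2\ge cL^{-d}e^{-W_L(z)}$.
\end{enumerate}
\end{corollary}

Assertion (ii) says that all of $\cV$, including combinations with large
cancellations, is stably generated by the states with complex parameters near $K$.

\begin{proof}
Applied to polynomials, Theorem~\ref{thm:interp} shows that the numbers
$\bx^*\partial^\beta\bu_L(a)$ can be prescribed freely. This is (i).

For (ii), apply the theorem to $F=F_\by$. Then $\by-\bx\perp\cV$, so that
$\|\bPi\by\|=\|\bPi\bx\|\le C\|F_\by\|_U$. For $\bv\in\cV$, the linear functional
$F_\by\mapsto\by^*\bv$ is therefore well defined, with norm at most $C\|\bv\|$. Its
Riesz representative $G$ satisfies $\by^*\bv=\by^*\bx_U(G)$ for all $\by$.

For (iii), choose $U$ with $z\notin\overline U$ and take $\by=\hu_L(z)$ in (ii).
Then $\|F_\by\|_U^2=\int_U|k_L(w,z)|^2\dd m_L(w)$ is exponentially small by
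\eqref{eq:gauss}.

In (iv), we may assume $W_L(z)<\infty$, so that $z$ is not a node. Let $B(z,r)$ be
relatively compact in the given ball, and put
$K'\coloneqq K\cup\overline{B(z,r)}$. Take a pseudoconvex open set $U$ with
$K'\subset U\Subset\Omega$. By (OT) with $\psi=L\ph_L-W_L$, there is a holomorphic
$F$ on $U$ that vanishes on the data and satisfies
\[
F(z)=1\qquad\text{and}\qquad\|F\|_U^2\le CL^de^{-L\ph_L(z)+W_L(z)} .
\]
Add the node $z$ with order $0$ to the data. Let $\chi\ge0$ be a smooth cutoff
supported in $B(z,r)$ and equal to $1$ near $z$. The Levi form of
$\chi\log(|\cdot-z|^2/r^2)$ is bounded below. Hence,
$W_L-d\chi\log(|\cdot-z|^2/r^2)$ is a barrier in $K'$ for the enlarged data when
$L$ is large. Theorem~\ref{thm:interp} provides $\bx\perp\cV$ with $F_\bx(z)=1$ and
$\|\bx\|\le C\|F\|_U$. Now (iv) follows from \eqref{eq:dual}.
\end{proof}

\section{Regularity and growth of the droplets}\label{sec:droplets}

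This section concerns only the limit function $\ph$. The arguments are of a
standard type in pluripotential theory, cf.~\cite{Ber07,RWN17}. We give them in
full because we need statements at every point, without any assumption on the
boundary of $D_\tau$.

\begin{lemma}[Basic properties of the envelope]\label{lem:envelope}\leavevmode
\begin{enumerate}
\item[(i)] The function $\ph_\tau$ is $\tau$-admissible, and $D_\tau$ is open. For
$z\notin S$, the function $\tau\mapsto I_\tau(z)$ is finite, convex, nondecreasing
and continuous, with $I_0(z)=0$. Consequently, $D_\tau=\{T<\tau\}$.
\item[(ii)] We have $T(z)<\infty$ for all $z\in\Omega$.
\item[(iii)] We have $\tau_\Omega>0$, and $T(z)/g_a(z-a)\to1$ as $z\to a\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\ph+\tau\sum_{a\in S}\log(|z-a|^2/(\diam\Omega)^2)$ is
admissible, so $I_\tau$ is locally bounded outside $S$. By the Schwarz lemma, the
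term $\mathcal O(1)$ in the definition of admissibility can be chosen
independently of $\psi$. Since $\ph$ is continuous, the upper semicontinuous
regularization of $\ph_\tau$ is thus admissible and equals $\ph_\tau$. In
particular, $D_\tau$ is open. Convexity in $\tau$ follows by taking convex
combinations of admissible functions. A finite convex function $\ge0$ on
$[0,\infty)$ that vanishes at $0$ is nondecreasing and continuous. On $S$, we have
$I_\tau=\infty$ for $\tau>0$ and $T=0$.

(ii) Take a domain $U\Subset\Omega$ containing $z$ and some $a\in S$, and let
$M\coloneqq\sup_U\ph$. Let $\mathcal G$ be the supremum of the nonpositive psh
functions on $U$ that are bounded by $\log|\cdot-a|^2+\mathcal O(1)$ near $a$. As
in (i), $\mathcal G$ belongs to this class. It is not constant, so
$\mathcal G(z)<0$ by the maximum principle. Hence,
$\ph_\tau(z)\le M+\tau\mathcal G(z)<\ph(z)$ for large $\tau$.

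(iii) Write $s_a(z)\coloneqq g_a(z-a)$. For $\sigma>0$, define
\[
J_{a,\sigma}\coloneqq s_a-\sigma-\sigma\log(s_a/\sigma)\ \text{ on }\{s_a\le\sigma\},
\qquad J_{a,\sigma}\coloneqq0\ \text{ elsewhere}.
\]
Then $J_{a,\sigma}\ge0$. The function $s_a-J_{a,\sigma}$ is psh, being a convex
increasing function of $\log s_a$. For $0<\delta<1$, the function
$\ph-(1-\delta)s_a$ is psh near $a$. Therefore,
$\ph-(1-\delta)\sum_aJ_{a,\sigma}$ is $(1-\delta)\sigma$-admissible for all small
$\sigma$. This proves $\tau_\Omega>0$. The choice $\sigma=s_a(z)$ also shows
$T(z)\ge(1-\delta)s_a(z)$ for $z$ near $a$.

Conversely, Taylor's theorem provides a pluriharmonic polynomial $p$ with
$|\ph-p-s_a|\le\delta s_a$ near $a$. Let $\kappa>1$ and $\tau=\kappa s_a(z)$, with
$z\neq a$ close to $a$. The Schwarz lemma for $\ph_\tau-p$ on $\{s_a<\tau\}$ gives
$\ph_\tau(z)-p(z)\le(1+\delta)\tau-\tau\log\kappa$. Thus,
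\[
I_\tau(z)\ge s_a(z)\bigl(1-\kappa+\kappa\log\kappa-\delta(1+\kappa)\bigr).
\]
For fixed $\kappa>1$ and small $\delta$, this is positive. Hence,
$T(z)\le\kappa s_a(z)$ near $a$.
\end{proof}

\begin{lemma}[Droplets neither jump nor stall]\label{lem:motion}\leavevmode
\begin{enumerate}
\item[(i)] If $\tau\ge0$ and $z\in\Omega\setminus(\overline{D_\tau}\cup S)$, then
$z\notin\overline{D_{\tau'}}$ for some $\tau'>\tau$.
\item[(ii)] If $0<\tau<\tau'<\tau_\Omega$, then $\overline{D_\tau}\subset D_{\tau'}$.
\end{enumerate}
Consequently, $K_\tau\coloneqq\{T\le\tau\}$ equals $S$ for $\tau=0$ and
$\overline{D_\tau}$ for $0<\tau<\tau_\Omega$.
\end{lemma}

These two properties rule out an interval of ratios $n/L$ on which the method
neither succeeds nor fails.

\begin{proof}
(i) Choose a closed ball $\overline{B(z,2r)}$ in
$\Omega\setminus(\overline{D_\tau}\cup S)$, and $c>0$ such that $\ph-c|\cdot|^2$
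is psh near it. On this ball, convexity in $\tau$ gives
$I_{\tau+\epsilon}\le\epsilon I_{\tau+1}<cr^2/4$ for small $\epsilon>0$. For
$y\in B(z,r)$, we therefore have $\ph-c|\cdot-y|^2<\ph_{\tau+\epsilon}$ on the shell
$r/2\le|\cdot-y|\le r$. Take the maximum of these two functions on $B(y,r)$, and
$\ph_{\tau+\epsilon}$ elsewhere. The result is $(\tau+\epsilon)$-admissible and
equals $\ph$ at $y$. Hence, $I_{\tau+\epsilon}=0$ on $B(z,r)$.

(ii) We use a variant of the classical translation argument for envelopes. Let
$z\in\Omega\setminus D_{\tau'}$, so that $z\notin S$. Choose a holomorphic
polynomial $p$ with $p=0$ on $S$ and $p(z)\ne0$. For $y$ near $z$, the map
\[
H(\zeta)\coloneqq\zeta+(z-y)\,p(\zeta)/p(y)
\]
fixes $S$ and sends $y$ to $z$. As $y\to z$, it tends to the identity in
$C^2(\overline\Omega)$. Extend $I_{\tau'}$ by zero to $\C^d$, and set
$\theta\coloneqq\tau/\tau'<1$ and $J\coloneqq\theta I_{\tau'}\circ H\ge0$. Fix open
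sets $U_1,U_2$ with $\overline{D_{\tau'}}\subset U_1\Subset U_2\Subset\Omega$. For
$y$ close to $z$, we have $J=0$ on $\Omega\setminus U_1$, while on $U_2$
\[
\ph-J=(\ph-\theta\,\ph\circ H)+\theta\,\ph_{\tau'}\circ H .
\]
Both summands are psh, the first because $g$ is positive definite and
$\theta<1$. Since $|H(\zeta)-a|\le C|\zeta-a|$ for $a\in S$, the function $\ph-J$ is
$\tau$-admissible. Thus, $I_\tau(y)\le J(y)=\theta I_{\tau'}(z)=0$ for all $y$ near
$z$, i.e., $z\notin\overline{D_\tau}$.

The last assertion follows from (i), (ii) and $D_\tau=\{T<\tau\}$.
\end{proof}

\begin{remark}[Connection to Hele-Shaw flow]
For $d=1$, the obstacle problem defining $D_\tau$ is the usual weak formulation of
Hele-Shaw flow in the metric $g$, with a source at each point of $S$
\cite{HS02,RWN15}. For $\tau<\tau_\Omega$, the droplet has area
$\pi^{-1}\int_{D_\tau}g\dd V=\tau|S|$. Each additional derivative thus adds the
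area $1/L$ to the droplet. We do not use this fact below.
\end{remark}

\section{Taylor-Reduced Basis Method in the thermodynamic limit}\label{sec:main}

\subsection{The threshold and the exact error rate}

\begin{theorem}[Droplet law for the Taylor-RBM]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\cV$ be the space \eqref{eq:taylor} of
order $n=n_L$, where $n_L/L\to\tau\in[0,\infty)$. Fix $\mu\in\cP\setminus S$, and
let $\mathrm{err}_L$ be any one of the errors
\[
\|\bPi^\perp\bP_L(\mu)\|^2,\qquad
\|\bQ(\mu)-\bP_L(\mu)\|^2,\qquad
\lrb(\mu)-\lambda_L(\mu).
\]
\begin{enumerate}
\item[(i)] It holds that $\limsup_LL^{-1}\log\mathrm{err}_L\le-I_\tau(\mu)$. In
particular, the errors are exponentially small if $\tau>T(\mu)$.
\item[(ii)] If $\tau<\tau_\Omega$, then
$\lim_LL^{-1}\log\mathrm{err}_L=-I_\tau(\mu)$.
\item[(iii)] If $\tau<\min\{\tau_\Omega,T(\mu)\}$, then
$\|\bPi\bP_L(\mu)\|^2\le e^{-cL}$ and $\|\bQ(\mu)-\bP_L(\mu)\|^2\ge1-e^{-cL}$ for
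some $c>0$ and all large $L$.
\item[(iv)] If $\tau<\tau_\Omega$, then $\dim\cV=|S|\binom{n+d}{d}$ for all large $L$.
\end{enumerate}
\end{theorem}

By (iii), the failure below the threshold is a property of the space itself, so
no other way of extracting a vector from $\cV$ can repair it. By (iv), the
dimension bound of \cite[Sec.~4.2]{SZ26} is attained up to orders proportional to
$L$. If $T(\mu)>\tau_\Omega$, the theorem locates the required ratio $n/L$ only in
the interval $[\tau_\Omega,T(\mu)]$.

\begin{proof}
By Lemma~\ref{lem:ritz} and (A1), it suffices to treat the projection error. We
first show that
\begin{equation}\label{eq:upper}
\limsup_{L\to\infty}L^{-1}\log\|\bPi^\perp\hu_L(z)\|^2\le-I_\tau(z)
\qquad\text{for all }z\in\Omega\setminus S .
\end{equation}
Let $\bx_L$ attain the maximum in \eqref{eq:dual}, and set
$\psi_L\coloneqq L^{-1}\log|F_{\bx_L}|^2\le\ph_L$. These functions are psh or
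identically $-\infty$, and they are locally uniformly bounded above. Hence, the
upper semicontinuous regularization $\psi$ of $\limsup_L\psi_L$ is psh or
identically $-\infty$, and $\psi\le\ph$. On a fixed ball $B(a,r)\Subset\Omega$ with
$a\in S$, the Schwarz lemma gives
\[
\psi_L\le C+\frac{n_L+1}{L}\log\frac{|\cdot-a|^2}{r^2}.
\]
Thus, $\psi$ is $\tau$-admissible or identically $-\infty$. In either case
$\limsup_L\psi_L(z)\le\ph_\tau(z)$, which is \eqref{eq:upper} and proves (i).

Now let $\tau<\tau'<\tau_\Omega$, and choose $\theta\in(\tau/\tau',1)$. We claim
that, for large $L$,
\begin{equation}\label{eq:barrier}
W_L\coloneqq\theta LI_{\tau'}\quad\text{is a barrier in }K_{\tau'}.
\end{equation}
Indeed, $\theta\tau'L\ge n_L+d$ gives the required singularities. Moreover,
\[
L\ph_L-W_L=L(\ph_L-\theta\ph)+\theta L\ph_{\tau'} .
\]
On any fixed $U\Subset\Omega$, the first summand has Levi form at least
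$cL|\xi|^2$ for large $L$, and the second one is psh. Outside $K_{\tau'}$, the sum
equals the psh function $L\ph_L$. This proves \eqref{eq:barrier} and also verifies
the hypothesis of Corollary~\ref{cor:barrier}(iv). We obtain
\[
\liminf_{L\to\infty}L^{-1}\log\|\bPi^\perp\hu_L(\mu)\|^2\ge-I_{\tau'}(\mu).
\]
Letting $\tau'\downarrow\tau$ and using Lemma~\ref{lem:envelope}(i) proves (ii).
For (iii), choose in addition $\tau'<T(\mu)$. Then $\mu\notin K_{\tau'}$, and
Corollary~\ref{cor:barrier}(iii) applies. Finally, (iv) is
Corollary~\ref{cor:barrier}(i).
\end{proof}

\subsection{The Ritz value on both sides of the threshold}
A vector can be nearly orthogonal to the ground state and still have a good
energy per site, so the Ritz value needs a separate analysis. In this subsection,
let $d=1$, let $\Omega$ be symmetric about the real axis, and assume that
\begin{equation}\label{eq:affine}
\bA_L(\mu)=\bA_{L,0}+\mu\bA_{L,1},\qquad
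\|\bA_{L,j}\|\le CL,\qquad
\lambda_L/L\to E\ \text{ pointwise on }\cP .
\end{equation}
By the identity theorem, $\bA_L(z)\bu_L(z)=\lambda_L(z)\bu_L(z)$ on $\Omega$, where
$\lambda_L$ is holomorphic, $\lambda_L(\bar z)=\overline{\lambda_L(z)}$ and
$|\lambda_L|\le CL$. By Vitali's theorem, $\lambda_L/L$ converges locally uniformly
to a holomorphic extension of the energy density $E$. With $E[\cdot,\cdot]$
denoting the divided difference, we define the real number
\[
\cE(\mu;z)\coloneqq E(z)+(\mu-z)\,E[z,\bar z]
\qquad\text{for }\mu\in\R,\ z\in\Omega .
\]
For real $z$, this is the tangent to $E$ at $z$, evaluated at $\mu$.

\begin{theorem}[Limiting Ritz energy per site]\label{thm:energy}
Let Assumption~\ref{ass} and \eqref{eq:affine} hold, and let $\cV$ be the space
\eqref{eq:taylor} with $n_L/L\to\tau\in[0,\tau_\Omega)$. Then
\[
\lim_{L\to\infty}\frac{\lrb(\mu)}{L}=\min_{z\in K_\tau}\cE(\mu;z)
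\qquad\text{for every }\mu\in\R .
\]
In particular, for $S=\{\mu_0\}$ and $n_L=o(L)$, the limit is
$E(\mu_0)+(\mu-\mu_0)E'(\mu_0)$.
\end{theorem}

To leading order, the whole reduced space is thus only as good as the best single
state $\bu_L(z)$ from the closed droplet. Note that $\mu$ may lie in a different
phase.

\begin{proof}
The affine function $t\mapsto\bu_L(w)^*\bA_L(t)\bu_L(z)$ takes the values
$\lambda_L(z)\,\bu_L(w)^*\bu_L(z)$ at $t=z$ and
$\lambda_L(\bar w)\,\bu_L(w)^*\bu_L(z)$ at $t=\bar w$. Therefore,
\begin{equation}\label{eq:symbol}
L^{-1}\hu_L(w)^*\bA_L(\mu)\hu_L(z)=\sigma_L(z,w)\,k_L(z,w),\qquad
\sigma_L(z,w)\coloneqq\frac{\lambda_L(z)+(\mu-z)\lambda_L[z,\bar w]}{L}.
\end{equation}
By continuity, this also holds for $z=\bar w$. The functions $\sigma_L$ converge
locally uniformly on $\Omega\times\Omega$, and the limit equals $\cE(\mu;z)$ on the
diagonal.

For $z\in D_\tau\cup S$, we have $\|\bPi^\perp\hu_L(z)\|\to0$ by \eqref{eq:upper}.
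Since $\|\bA_L(\mu)\|\le CL$, the trial vector $\bPi\hu_L(z)$ gives
$\limsup_L\lrb(\mu)/L\le\cE(\mu;z)$. These points are dense in $K_\tau$ by
Lemma~\ref{lem:motion}, which proves the upper bound.

For the lower bound, let $U\Subset\Omega$ be an open neighborhood of $K_\tau$. The
compact sets $K_{\tau'}$ decrease to $K_\tau$ as $\tau'\downarrow\tau$, so
$K_{\tau'}\subset U$ for some $\tau'\in(\tau,\tau_\Omega)$. By \eqref{eq:barrier} and
Corollary~\ref{cor:barrier}(ii), every unit vector $\bv\in\cV$ equals $\bx_U(G)$ with
$\|G\|_U\le C$. Put $m\coloneqq\min_{\overline U}\cE(\mu;\cdot)$ and
$\varrho\coloneqq(\cE(\mu;\cdot)-m)^{1/2}$. With $\widetilde G=|G|e^{-L\ph_L/2}$,
formula \eqref{eq:symbol} yields
\begin{multline*}
\bigl|L^{-1}\bv^*\bA_L(\mu)\bv-m-\|\bx_U(\varrho G)\|^2\bigr|\\
\le\iint_{U\times U}\widetilde G(z)\widetilde G(w)\,
\bigl|\sigma_L(z,w)-m-\varrho(z)\varrho(w)\bigr|\,|k_L(z,w)|\dd m_L\dd m_L .
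\end{multline*}
The function $\sigma_L(z,w)-m-\varrho(z)\varrho(w)$ converges uniformly on
$\overline U\times\overline U$ to a continuous function that vanishes on the
diagonal. By \eqref{eq:gauss} and the Schur test, the right-hand side tends to zero
uniformly in $\bv$. Hence, $\liminf_L\lrb(\mu)/L\ge m$, and we let $U$ shrink to
$K_\tau$.
\end{proof}

\subsection{Extrapolation from snapshots}
Let $d=1$. In this subsection, $S\subset\cP$ is an arbitrary nonempty compact
training set, and $\cV$ is spanned by snapshots $\bu_L(a_1),\dots,\bu_L(a_n)$ at
$L$-dependent points $a_i\in S$. A point that occurs $j$ times contributes the
derivatives of order less than $j$. We normalize the Laplacian by
$\Delta\log|z|^2=\delta_0$, and we write $p_\nu\coloneqq\int\log|\cdot-a|^2\dd\nu(a)$
for the potential of a measure $\nu$.

Fix a probability measure $\nu$ on $S$. We now call a subharmonic function
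$\psi\le\ph$ \emph{$\tau$-admissible} if $\Delta\psi\ge\tau\nu$, and we define
$\ph_\tau$, $I_\tau$, $D_\tau$ and $\tau_\Omega$ as before. This is Hele-Shaw flow
with the distributed source $\nu$.

\begin{theorem}[Droplet law for eigenvector continuation]\label{thm:snap}
Let Assumption~\ref{ass} hold with $d=1$, let $\mu\in\cP\setminus S$, and let
$\mathrm{err}_L$ be as in Theorem~\ref{thm:main}. Then $\tau_\Omega>0$, and the
following assertions hold.
\begin{enumerate}
\item[(i)] There are $c_0,c>0$ such that, for large $L$, every choice of
$n\le c_0L$ points in $S$ gives $\|\bPi\bP_L(\mu)\|\le e^{-cL}$.
\item[(ii)] If $\nu_L\coloneqq L^{-1}\sum_i\delta_{a_i}$ converges weakly to
$\tau\nu$, then $\limsup_LL^{-1}\log\mathrm{err}_L\le-I_\tau(\mu)$.
\item[(iii)] If in addition $\tau<\tau_\Omega$, then
$L^{-1}\log\mathrm{err}_L\to-I_\tau(\mu)$. If moreover
$\mu\notin\overline{D_\tau}$, then $\|\bPi\bP_L(\mu)\|$ is exponentially small.
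\end{enumerate}
\end{theorem}

\begin{proof}
We first adapt the facts needed from Section~\ref{sec:droplets}. The admissible
functions are the sums $\tau p_\nu+v\le\ph$ with $v$ subharmonic, and one of them is
$\ph+\tau(p_\nu-2\log\diam\Omega)$. By the sub-mean value inequality and local
integrability of $p_\nu$, the functions $v$ are locally uniformly bounded above.
Their supremum agrees almost everywhere with its subharmonic regularization $v^*$.
Thus, $\tau p_\nu+v^*\le\ph$ almost everywhere, hence everywhere, and $\ph_\tau$ is
admissible. Continuity of $\tau\mapsto I_\tau(z)$ for $z\notin S$ follows from
convexity as before. The proof of Lemma~\ref{lem:motion}(i) only modifies functions
away from $S$, so it also remains valid.

Let $\eta\ge0$ be a smooth radial mollifier supported in $|z|\le\epsilon$, where
$\epsilon<\dist(\mu,S)$ is small. The function
\[
b\coloneqq\eta*\log|\cdot|^2-\log|\cdot|^2
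\]
is nonnegative, vanishes for $|z|\ge\epsilon$, and satisfies
$\Delta b=\eta-\delta_0$. Since $\Delta\ph>0$, the function $\ph-\tau\,b*\nu$ is
$\tau$-admissible for small $\tau$, so $\tau_\Omega>0$. Likewise,
$W\coloneqq\sum_ib(\cdot-a_i)$ satisfies
$\Delta(L\ph_L-W)\ge L\Delta\ph_L-n\max\eta$. For $n\le c_0L$ with $c_0$ small, it
is therefore a barrier in the closed $\epsilon$-neighborhood of $S$.
Corollary~\ref{cor:barrier}(iii) proves (i).

For (ii), define $\psi_L$ as in the proof of \eqref{eq:upper} with $z=\mu$. The
functions $v_L\coloneqq\psi_L-p_{\nu_L}$ are subharmonic or identically $-\infty$.
They are locally uniformly bounded above, because $\ph_L-p_{\nu_L}$ is bounded in
$L^1_{\mathrm{loc}}$. Let $v$ be the regularization of $\limsup_Lv_L$. Outside $S$, we
have $p_{\nu_L}\to\tau p_\nu$ locally uniformly, and hence $\tau p_\nu+v\le\ph$. Since
$S$ has zero area, this inequality holds on all of $\Omega$. Therefore,
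$\limsup_L\psi_L(\mu)\le\ph_\tau(\mu)$.

For (iii), let $\tau<\tau'<\tau_\Omega$ and $\theta\in(\tau/\tau',1)$. Take an open
set $U\Subset\Omega$ containing $\overline{D_{\tau'}}\cup S\cup\{\mu\}$, and put
\[
W_L\coloneqq\theta L\,\eta*I_{\tau'}+\sum_ib(\cdot-a_i).
\]
This function vanishes outside the closed $\epsilon$-neighborhood $K$ of
$\overline{D_{\tau'}}\cup S$, and $K\subset U$ for small $\epsilon$. On $U$, we have
\[
\Delta(\ph_L-W_L/L)\ge
(\Delta\ph_L-\theta\,\eta*\Delta\ph)+\eta*(\theta\tau'\nu-\nu_L).
\]
For fixed small $\epsilon$, the first term converges uniformly to a function with a
positive lower bound. The second one converges uniformly to
$(\theta\tau'-\tau)\,\eta*\nu\ge0$. Hence, $W_L$ is a barrier in $K$ for large $L$,
and Corollary~\ref{cor:barrier}(iv) applies at $\mu$. Since
$\eta*\ph_{\tau'}\ge\ph_{\tau'}$, we have
\[
W_L(\mu)/L\le I_{\tau'}(\mu)+(\eta*\ph-\ph)(\mu).
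\]
Letting $L\to\infty$, then $\epsilon\downarrow0$, and then $\tau'\downarrow\tau$ gives
the matching lower bound. If $\mu\notin\overline{D_\tau}$, then
Lemma~\ref{lem:motion}(i) allows us to choose $\tau'$ and $\epsilon$ with
$\mu\notin K$, and Corollary~\ref{cor:barrier}(iii) applies.
\end{proof}

\subsection{Many reference points}
We return to general $d$. Let $B\subset\cP$ be a compact box with nonempty
interior. By Theorem~\ref{thm:main}, a Taylor space with a fixed finite set $S$
needs dimension at least $cL^d$ to cover $B$. The outlook of \cite{SZ26} proposes
combining Taylor spaces at several reference points. If their number grows with
$L$, this reduces the dimension to its square root, which is optimal.

\begin{proposition}[Optimal dimension for a parameter box]\label{prop:width}
Let Assumption~\ref{ass} hold, and let $L$ be large.
\begin{enumerate}
\item[(i)] Every subspace of $\C^{N_L}$ with $\|\bPi^\perp\bP_L(\mu)\|^2\le1/2$ for
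all $\mu\in B$ has dimension at least $cL^{d/2}$.
\item[(ii)] There is $S_L\subset B$ with $|S_L|\le CL^{d/2}$ such that, for every
$n$, the space \eqref{eq:taylor} with $S=S_L$ satisfies
$\|\bPi^\perp\bP_L(\mu)\|\le C2^{-n}$ for all $\mu\in B$.
\end{enumerate}
\end{proposition}

\begin{proof}
The matrix $\mathbf R\coloneqq\int_B\bP_L(\mu)\dd\mu$ has the same norm as the
integral operator on $L^2(B)$ with kernel $k_L$. Hence, $\|\mathbf R\|\le CL^{-d/2}$
by \eqref{eq:gauss}. Now (i) follows from
$|B|/2\le\tr\bPi\mathbf R\le\|\mathbf R\|\tr\bPi$.

For (ii), take a grid $S_L$ such that every $\mu\in B$ is within distance $L^{-1/2}$
of some $a\in S_L$. For a unit vector $\bx\perp\cV$, the holomorphic function
$H(z)\coloneqq F_\bx(z)e^{-Lf_L(z,a)+L\ph_L(a)/2}$ satisfies
$|H(z)|^2=|\bx^*\hu_L(z)|^2e^{L\Gamma_L(z,a)}$. By \eqref{eq:diastasis}, it is bounded
by a constant on $B(a,2L^{-1/2})$. It vanishes to order $n+1$ at $a$, so the Schwarz
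lemma gives $|\bx^*\hu_L(\mu)|\le|H(\mu)|\le C2^{-n}$.
\end{proof}

\section{Model problems}\label{sec:models}

We now verify Assumption~\ref{ass} in three cases. For $d=1$, all of them also
satisfy \eqref{eq:affine}, since translation-invariant finite-range Hamiltonians
have a ground-state energy density. The Pauli matrices at site $j$ are denoted by
$\sigma_j^{\mathrm x}$ and $\sigma_j^{\mathrm z}$.

\subsection{Weakly interacting spin lattices}
Let $\Lambda=(\mathbb Z/\ell\mathbb Z)^m$ and $L=\ell^m$, with a copy of $\C^q$ at
each site. Let $\mathbf h$ be a Hermitian matrix on $\C^q$ whose kernel is spanned by
a unit vector $\omega$ and whose other eigenvalues are at least $1$. Let
$\Phi^1,\dots,\Phi^d$ be Hermitian operators on a fixed finite set $\Lambda_0\ni0$ of
sites. Writing a subscript $x$ for translates, we consider
\begin{equation}\label{eq:lattice}
\bA_L(z)=\sum_{x\in\Lambda}\mathbf h_x+\sum_{x\in\Lambda}\Phi_x(z),\qquad
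\Phi_x(z)\coloneqq\sum_{j=1}^dz_j\Phi_x^j,\qquad
\bom\coloneqq\omega^{\otimes\Lambda}.
\end{equation}

\begin{theorem}[Weak interactions define an analytic phase]\label{thm:lattice}
Suppose that, for large $\ell$ and every $\xi\in\C^d\setminus\{0\}$, the vector
$\sum_x\Phi_x(\xi)\bom$ is not a multiple of $\bom$. Then, for large $\ell$, the
family \eqref{eq:lattice} satisfies Assumption~\ref{ass} on a ball $\Omega$ around $0$
whose radius does not depend on $\ell$.
\end{theorem}

For $d=1$, the hypothesis only excludes the trivial case in which $\bom$ remains an
eigenvector. The proof adapts the space-time expansion of \cite{KT92,Yar06} to two
different complex parameters.

\begin{proof}
Fix a small $\epsilon\in(0,1)$. Choose $t$ with $e^{-t}\le\epsilon/2$, then $\beta>0$
with $e^{t\beta}-1\le(\epsilon/2)^{|\Lambda_0|}$, and then a ball $\Omega$ on which
$\|\Phi_x(z)\|\le\beta$.

\emph{Step 1: One time step.} In the Dyson series of $e^{-t\bA_L(z)}$, collect the
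terms that contain exactly the interactions $\Phi_x$ with $x\in J$. With
$\Lambda_J\coloneqq J+\Lambda_0$, this gives
\[
e^{-t\bA_L(z)}=\sum_{J\subset\Lambda}R_J(z)\otimes\bigotimes_{x\notin\Lambda_J}
e^{-t\mathbf h_x},\qquad\|R_J(z)\|\le(e^{t\beta}-1)^{|J|}.
\]
Here, $R_J$ acts on $\Lambda_J$, and $R_{J\cup J'}=R_J\otimes R_{J'}$ if
$\Lambda_J\cap\Lambda_{J'}=\emptyset$. Write $e^{-t\mathbf h}=\omega\omega^*+\mathbf r$
with $\|\mathbf r\|\le\epsilon/2$. Then
\[
e^{-t\bA_L(z)}=\sum_{X\subset\Lambda}B_X(z)\otimes(\omega\omega^*)^{\otimes(\Lambda\setminus X)},
\qquad
B_X\coloneqq\sum_{J:\,\Lambda_J\subset X}R_J\otimes\mathbf r^{\otimes(X\setminus\Lambda_J)} .
\]
The last sum has at most $2^{|X|}$ terms, each of norm at most $(\epsilon/2)^{|X|}$,
so $\|B_X\|\le\epsilon^{|X|}$. Moreover, $B_{X\cup X'}=B_X\otimes B_{X'}$ if no
translate of $\Lambda_0$ meets both sets.

\emph{Step 2: Cluster expansion.} Inserting this in every factor, we obtain
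\[
\mathcal Z(z_1,\dots,z_M)\coloneqq\bom^*e^{-t\bA_L(z_1)}\cdots e^{-t\bA_L(z_M)}\bom
=\sum_{Y\subset\Lambda\times\{1,\dots,M\}}b(Y),\qquad|b(Y)|\le\epsilon^{|Y|}.
\]
Call $(x,k)$ and $(x',k')$ adjacent if $|k-k'|\le1$ and $x,x'$ lie in a common
translate of $\Lambda_0$. The degree of this graph is bounded uniformly in $\ell$ and
$M$. Every point outside $Y$ carries the rank-one projector $\omega\omega^*$, so
$b(Y)$ is the product of the weights of the connected components of $Y$.

For such a polymer model and $\epsilon$ small in terms of the degree, the
Koteck\'y--Preiss theorem \cite{KP86} gives
\begin{equation}\label{eq:KP}
\mathcal Z=\exp\sum_{Y\text{ connected}}b^{\mathrm T}(Y),\qquad
\sum_{Y\ni y}|b^{\mathrm T}(Y)|\,e^{|Y|}\le1\quad\text{for every point }y .
\end{equation}
Here, $b^{\mathrm T}(Y)$ is the sum over clusters with support $Y$. It is a
holomorphic function of the weights of the connected subsets of $Y$ only.

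\emph{Step 3: The overlap.} Put
$\bu^{(M)}(z)\coloneqq e^{-Mt\bA_L(z)}\bom/\mathcal Z(z,\dots,z)$, with $M$ arguments.
Then
\[
\bu^{(M)}(w)^*\bu^{(M)}(z)
=\frac{\mathcal Z(\bar w,\dots,\bar w,z,\dots,z)}
{\mathcal Z(\bar w,\dots,\bar w)\,\mathcal Z(z,\dots,z)}
=\exp{\sum_Y}'\,b^{\mathrm T}(Y),
\]
where the primed sum runs over the connected sets that meet both the
$\bar w$-layers and the $z$-layers. Number the layers so that the last
$\bar w$-layer is layer $0$. Every such $Y$ meets this layer. By \eqref{eq:KP} and
translation invariance, the exponent is bounded by $L$ in modulus and converges
uniformly, as $M\to\infty$, to $Lf_L(z,w)$, where
\[
f_L(z,w)\coloneqq{\sum_{Y\ni(0,0)}}'\;
\frac{b^{\mathrm T}(Y)}{|Y\cap(\Lambda\times\{0\})|}.
\]
For a small $c>0$, the terms with $|Y|\le c\ell$ are the same as on the infinite
lattice, and the others contribute at most $e^{-c\ell}$. Hence, $f_L$ converges
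uniformly on $\Omega\times\Omega$ as $\ell\to\infty$.

For fixed $L$, Montel's theorem provides a holomorphic subsequential limit $\bu_L$
of $\bu^{(M)}$. It satisfies $\bom^*\bu_L=1$ and
$\bu_L(w)^*\bu_L(z)=e^{Lf_L(z,w)}$. At $z=w=0$, all nonempty sets have weight zero
because $\mathbf r\omega=0$, so $f_L(0,0)=0$. Since $e^{Lf_L(z,z)}>0$, continuity
shows that $f_L$ is real on the diagonal.

\emph{Step 4: The remaining conditions.} By \cite[Thm.~1]{Yar06}, for real $\mu$ in
an $\ell$-independent ball, $\bA_L(\mu)$ has a simple ground state and a gap bounded
below uniformly in $\ell$. We shrink $\Omega$ accordingly. The real-analytic function
$\bom^*\bP_L(\mu)\bom$ equals $1$ at $0$, so it is nonzero on a dense subset of $\cP$.
There, $\bu^{(M)}(\mu)$ converges to a ground state. By continuity, $\bu_L(\mu)$ is a
ground state for all $\mu\in\cP$, which proves (A1).

Let $\by\coloneqq(\mathbf I-\bom\bom^*)\sum_x\Phi_x(\xi)\bom$ for $\xi\ne0$. By
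first-order perturbation theory, the Levi form of $\ph_L$ at $0$ equals
$L^{-1}\|\bA_L(0)^{-1}\by\|^2$, with the inverse taken on $\bom^\perp$. The vector
$\by$ is a combination of states with at most $|\Lambda_0|$ excited sites, so this
is at least $(|\Lambda_0|\|\mathbf h\|)^{-2}L^{-1}\|\by\|^2$. The number
$L^{-1}\|\by\|^2$ is a finite sum of covariances in a product state. It is
independent of $\ell$ for large $\ell$, and it is positive by hypothesis. Thus,
$g_0$ is positive definite, and (A2) holds on a smaller ball. Finally, the proof of
\eqref{eq:diastasis} used only (A2). On a still smaller ball, this estimate holds for
all pairs and implies (A3).
\end{proof}

\subsection{The transverse-field Ising chain}
For even $L$ and periodic boundary conditions, let
$\bA_L(\mu)=-\sum_j\sigma_j^{\mathrm z}-\mu\sum_j\sigma_j^{\mathrm x}\sigma_{j+1}^{\mathrm x}$.
We show that Assumption~\ref{ass} holds on the unit disc, so that $\cP=(-1,1)$ is the
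whole paramagnetic phase. By the Jordan--Wigner solution \cite{Pfe70,ZP06}, for each
$\mu\in\cP$ the ground state is simple, with a gap bounded below uniformly in $L$.
Up to a $\mu$-independent isometry, it is the value at $z=\mu$ of
\[
\bu_L(z)=\bigotimes_k
\begin{pmatrix}\cos(\vartheta_k(z)/2)\\ \sin(\vartheta_k(z)/2)\end{pmatrix},
\qquad
\vartheta_k(z)\coloneqq\sum_{j\ge1}\frac{z^j\sin jk}{j}
=\frac{\log(1-ze^{-\mathrm ik})-\log(1-ze^{\mathrm ik})}{2\mathrm i},
\]
where $k$ runs over the odd multiples of $\pi/L$ in $(0,\pi)$. For $|z|<1$, we have
$|\operatorname{Re}\vartheta_k(z)|<\pi/2$. Each factor
$\cos\bigl((\vartheta_k(z)-\overline{\vartheta_k(w)})/2\bigr)$ of the overlap therefore
has positive real part. Using principal logarithms, $f_L$ is a Riemann sum that
converges locally uniformly on the whole bidisc. We find
\[
\ph(z)=\frac1{2\pi}\int_0^\pi\log\cosh\operatorname{Im}\vartheta_k(z)\dd k,
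\qquad
g_z(1)=\frac1{8\pi}\int_0^\pi
\frac{|\vartheta_k'(z)|^2}{\cosh^2\operatorname{Im}\vartheta_k(z)}\dd k>0 .
\]
This proves (A1) and (A2). By the Cauchy--Schwarz inequality in each mode, the limit
of $\Gamma_L(z,w)$ vanishes only if $\vartheta_k(z)=\vartheta_k(w)$ for all
$k\in(0,\pi)$. The first Fourier coefficient then gives $z=w$, which proves (A3).

For real $z$, Parseval's identity gives $g_z(1)=1/(16(1-z^2))$. For $S=\{\mu_0\}$, the
threshold of Theorem~\ref{thm:main} therefore satisfies
\[
T(\mu)\sim\frac{(\mu-\mu_0)^2}{16(1-\mu_0^2)}\qquad\text{as }\mu\to\mu_0 .
\]

\subsection{Independent spins and comparison with perturbation theory}
\label{subsec:spins}
Let $\bA_L(\mu)=-\sum_j(\sigma_j^{\mathrm z}+\mu\sigma_j^{\mathrm x})$ and $S=\{0\}$. For
$r<1$, let $\Omega$ be the image of the disc $|t|<r$ under the conformal map
$z=2t/(1-t^2)$. Assumption~\ref{ass} holds with $\bu_L=((1,t)^\top)^{\otimes L}$ and
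$\ph=\log(1+|t|^2)$. The obstacle problem is radial in $t$. With
$p\coloneqq|t|^2/(1+|t|^2)$, its solution is
\[
T=p,\qquad\tau_\Omega=\frac{r^2}{1+r^2},\qquad
I_\tau=\tau\log\frac\tau p+(1-\tau)\log\frac{1-\tau}{1-p}
\quad\text{for }p<\tau<\tau_\Omega .
\]
Here, Theorem~\ref{thm:main} can be checked directly. The coefficients of $\bu_L$ in
powers of $t$ are orthogonal, with squared norms $\binom Lj$. Hence,
$\|\bPi^\perp\hu_L\|^2$ is the probability that a binomial variable with parameters
$L$ and $p$ exceeds $n$, and $I_\tau$ is its large deviation rate.

Since $r$ can be taken close to $1$, the sharp threshold applies to every real
$\mu\neq0$, with
\[
T(\mu)=\tfrac12\bigl(1-(1+\mu^2)^{-1/2}\bigr).
\]
The perturbation series diverges for $|\mu|>1$ because of the branch points
$\pm\mathrm i$. The droplets pass between these points, and $T$ has no singularity at
$|\mu|=1$.

\section{Conclusion and outlook}\label{sec:conclusion}

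In an analytic phase, the reach and the accuracy of the Taylor-RBM for large
systems are determined by the fidelity per site through an obstacle problem. The
order must grow linearly with the number of sites. Until the droplet reaches the
boundary of the domain of analyticity, the constant of proportionality is its
arrival time, and the error exponent is the distance between the obstacle and its
envelope. For one parameter, the same description applies to extrapolation from
snapshots.

Several questions remain. For $\tau\ge\tau_\Omega$, we have only the upper bound on
the error exponent. We have not derived Assumption~\ref{ass} from a spectral gap
alone, and we do not treat degenerate ground states or the xxz-chain used in
\cite{SZ26}. Finally, all results concern the exact reduced space. How much of the
droplet survives when the derivatives are computed in finite precision is open.

\end{document}
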